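# ON THE EXACT PRICE OF INDEPENDENCE FOR ESTIMATORS OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Singh showed that his kernel estimators of $f^{(p)}$, computed from $n$ observations at points at least one bandwidth $h$ apart, have covariances of order $1/n$. We determine the cost of making the estimates at $m$ such points of $[0,1]$ exactly independent under every density, with randomization allowed. Suppose that $h\to0$ and $(1+m^2/n)/(nh)\to0$. In the local minimax sense, at a density bounded away from zero and infinity on $[0,2]$, the least possible inflation of the variance is asymptotically $1+\pi^2m^2/n$. It is attained with no change in bias. For equally spaced points and all $m\le n$, we also find the order of the minimax risk of independent estimators over Hölder classes.

*Key words and phrases.* Derivatives of a density, exact independence, sample splitting, Poissonization, positive polynomials.

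## 1. Introduction and preliminaries.

Suppose that $X_1,\dots,X_n$ are independent with a common unknown density $f$ on the line. Fix integers $r>p\ge0$ and a bounded Borel function $K$, zero outside $(0,1)$, with

$$\int y^pK(y)\,dy=p!,\qquad \int y^jK(y)\,dy=0\quad(0\le j<r,\ j\ne p).\tag{1.1}$$

The estimator of $f^{(p)}$ introduced by Singh (1977) is

$$\hat f^{(p)}(x)=\frac1{nh^{p+1}}\sum_{j=1}^nK\Big(\frac{X_j-x}h\Big).\tag{1.2}$$

For points $x_1,\dots,x_m$ write $\theta_i(f)=E_f\hat f^{(p)}(x_i)$. Singh (1981) found exact asymptotic expressions for the bias and mean squared error of (1.2) and, in his Corollary 2.1, for the covariance. The last of these rests on the identity

$$\operatorname{Cov}_f\big(\hat f^{(p)}(x_i),\hat f^{(p)}(x_j)\big)=-n^{-1}\theta_i(f)\theta_j(f),\qquad |x_i-x_j|\ge h.\tag{1.3}$$

Estimates at separated points are thus nearly uncorrelated. We ask whether this can be improved to exact independence at a fixed sample size, at how many points, and at what cost.

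**Definition 1.1.** An *independent system* is a possibly randomized statistic $T=(T_1,\dots,T_m)$ of $X_1,\dots,X_n$ whose real coordinates are mutually independent under every density.

Splitting the sample gives an independent system, and multiplies each variance by about $m$. Under the conditions stated in the abstract, Theorems 2.2 and 2.3 show that the best factor is asymptotically

$$1+\pi^2m^2/n.$$

Under those conditions, therefore, independence is asymptotically free if and only if $m=o(n^{1/2})$. Theorem 2.1 gives a finite-sample form of the obstruction, at a single density, for systems with the same means as (1.2). Theorem 2.4 gives the minimax rate for estimating $f^{(p)}$ itself at equally spaced points.

The classical way to remove (1.3) is to give the sample a Poisson size (Kac, 1949). This requires an unbounded supply of observations. Neufeld et al. (2023) and Dharamshi et al. (2023) decompose data into exactly independent parts in many parametric families, but the nonparametric decomposition in the latter paper is sample splitting. Dale et al. (2026) study the efficiency of splitting and subsampling when many analyses share one sample. We know of no earlier determination of the price of independence for a growing number of density estimates.

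Several of our tools are borrowed.

- Bounding accuracy through the degree of a probability is the polynomial method of Beals et al. (2001). Working with square roots of probabilities is suggested by amplitude estimation (Brassard et al., 2002).
- The constant $\pi^2$ comes from extremal problems of Fejér (1916) and Bohman (1960). It also occurs in quantum phase estimation, and we take the use of a band-limited prior from Górecki et al. (2020). We combine it with a convolution argument of the type of Hájek (1970).
- Using nonnegative unbiased estimators as sampling probabilities is standard for Bernoulli factories (Nacu and Peres, 2005; Morina et al., 2022). Pólya's theorem supplies such estimators for positive polynomials, but the general bound of Powers and Reznick (2001) needs a sample size at least quadratic in the degree. Our Lemma 2.2 handles products whose degree is as large as the sample size.

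We use the following classical facts. For (a) and (b) see Fejér (1916), and for (c) and (d) see Borwein and Erdélyi (1995). The imaginary unit is denoted by $\iota$.

(a) A nonnegative trigonometric polynomial of degree at most $D$ equals $|P(e^{\iota t})|^2$ for some polynomial $P$ of degree at most $D$.

(b) If such a trigonometric polynomial is the density of an angle $\zeta$, then $E\cos\zeta\le\cos(\pi/(D+2))$. Equality holds for some even density of this kind.

(c) A real trigonometric polynomial $P$ of degree at most $D$ satisfies $\|P'\|_\infty\le D\|P\|_\infty$.

(d) On an interval of length $l$, an algebraic polynomial $P$ of degree at most $D$ satisfies $\|P^{(k)}\|_\infty/k!\le(4D^2/l)^k\|P\|_\infty/(2k)!$.

From (b) we get Bohman's inequality:

$$Ee^{\iota\omega W}=0\ \text{ for all }|\omega|>b\quad\Longrightarrow\quad EW^2\ge\pi^2/b^2.\tag{1.4}$$

Indeed, $bW/(D+1)$ modulo $2\pi$ has a density of degree at most $D$. Hence $b^2EW^2/\{2(D+1)^2\}\ge1-\cos(\pi/(D+2))$, and we let $D\to\infty$.

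The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $1-H^2/2$ is the affinity. We write $a_n\sim b_n$ when $a_n/b_n\to1$, and $a_n\asymp b_n$ when the ratio lies between two positive constants.

## 2. The results.

We begin with the lower bounds. Given a density $f$ and a bounded Borel function $\psi$ with $\int\psi f=0$ and $\int\psi^2f=1$, consider the densities

$$f_t=f\Big(\cos\frac t2+\psi\sin\frac t2\Big)^2=f\Big(\frac{1+\psi^2}2+\frac{1-\psi^2}2\cos t+\psi\sin t\Big),\qquad t\in\mathbb R.\tag{2.1}$$

**Lemma 2.1.** *For every independent system there are integers $d_i\ge0$ with $\sum_id_i\le n$ such that, for every family (2.1):*

(i) *$E_{f_t}\phi(T_i)$ is a trigonometric polynomial in $t$ of degree at most $d_i$, for every bounded Borel $\phi$;*

(ii) *the laws of $T_i$ under $f_t$ and $f$ are at Hellinger distance at most $d_i|t|/2$.*

**Proof.** On a finite-dimensional convex set $\mathcal C$ of densities, the probability of an event determined by $T$ is a polynomial of degree at most $n$ in the density. Let $d_i$ be the largest degree of a nonzero polynomial $g\mapsto P_g(T_i\in B)$, over all such $\mathcal C$ and all Borel sets $B$. Let it be attained by $\mathcal C_i$ and $B_i$. On the convex hull of $\mathcal C_1\cup\dots\cup\mathcal C_m$,

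$$P_g(T_1\in B_1,\dots,T_m\in B_m)=\prod_iP_g(T_i\in B_i).$$

The factors are nonzero polynomials of degrees $d_i$, so $\sum_i d_i\le n$. Since (2.1) is affine in $(\cos t,\sin t)$, (i) holds for indicators. It extends to bounded $\phi$ by uniform approximation.

For (ii), take a finite Borel partition $(C_l)$ of the line. By (a), $P_{f_t}(T_i\in C_l)=|A_l(t)|^2$, where $A_l(t)=e^{-\iota d_it/2}P_l(e^{\iota t})$ and $\deg P_l\le d_i$. The vector $A(t)=(A_l(t))$ has norm one and is a trigonometric polynomial of degree at most $d_i$ in $t/2$. Applying (c) to its real one-dimensional projections gives $|A'(t)|\le d_i/2$. Hence

$$\sum_l\big(|A_l(t)|-|A_l(0)|\big)^2\le d_i^2t^2/4.$$

The supremum of the left side over partitions is the squared Hellinger distance. □

**Theorem 2.1.** (A finite-sample inequality.) *Let $n$, $h$ and the points be arbitrary. Let $T$ be an independent system with $E_gT_i=\theta_i(g)$ for all $i$ and all densities $g$. Then, at every density $f$ for which the numerators are positive,*

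$$\sum_{i=1}^m\left(\frac{\operatorname{Var}_f\hat f^{(p)}(x_i)}{\operatorname{Var}_fT_i}\right)^{1/2}\le n^{1/2}.\tag{2.2}$$

**Proof.** Fix $i$ with $\operatorname{Var}_fT_i<\infty$. Put $\sigma^2=n\operatorname{Var}_f\hat f^{(p)}(x_i)$ and

$$\psi(y)=\sigma^{-1}\{h^{-p-1}K((y-x_i)/h)-\theta_i(f)\}.\tag{2.3}$$

By (2.1),

$$\theta_i(f_t)-\theta_i(f)=\sigma\Big\{\sin t+\tfrac12(1-\cos t)\int\psi^3f\Big\}.\tag{2.4}$$

Let $v(t)=E_{f_t}(T_i-\theta_i(f))^2$. Since $f_t/f\to1$ uniformly as $t\to0$, we have $v(t)\to\operatorname{Var}_fT_i$. The Cauchy–Schwarz inequality and Lemma 2.1(ii) give

$$|\theta_i(f_t)-\theta_i(f)|\le\tfrac12d_i|t|\{v(t)^{1/2}+v(0)^{1/2}\}.$$

Dividing by $|t|$ and letting $t\to0$ yields $\sigma\le d_i(\operatorname{Var}_fT_i)^{1/2}$. So the $i$th term of (2.2) is at most $d_i/n^{1/2}$. Now sum over $i$. □

For the exact asymptotics, let $m$, $h$ and the points depend on $n$, subject to

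$$x_i\in[0,1],\qquad |x_i-x_j|\ge h\ \ (i\ne j),\qquad h\to0,\qquad\frac{1+m^2/n}{nh}\to0.\tag{2.5}$$

For a histogram with $m$ cells of width $1/m$, this says that $m\to\infty$ and $m=o(n^{2/3})$.

Fix a density $f$ that is bounded and bounded away from zero on $[0,2]$, and fix $0<\epsilon<1$. Let $\mathcal N$ be the set of densities $g$ with $|g-f|\le\epsilon f$. The *inflation factor* of $T$ is

$$I_n(T)=\max_{i\le m}\ \sup_{g\in\mathcal N}\ \frac{E_g(T_i-\theta_i(g))^2}{\operatorname{Var}_g\hat f^{(p)}(x_i)}.$$

Since $\int K((y-x_i)/h)g(y)\,dy=O(h)$, we have, uniformly in $i$ and $g\in\mathcal N$,

$$nh^{2p+2}\operatorname{Var}_g\hat f^{(p)}(x_i)\sim\int K^2\Big(\frac{y-x_i}h\Big)g(y)\,dy\asymp h.\tag{2.6}$$

**Theorem 2.2.** (Exact lower bound.) *Under (2.5), every sequence of independent systems, unbiased or not, satisfies*

$$\liminf_{n\to\infty}\frac{I_n(T)}{1+\pi^2m^2/n}\ge1.$$

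**Proof.** Let $c$ be the lower limit. Assume that it is finite, and pass to a subsequence along which it is the limit. For each $n$ choose $i$ with $d_i\le d:=n/m$, and take $\sigma$ and $\psi$ as in (2.3). Put

$$\delta^2=\frac1n+\frac{\pi^2}{d^2},\qquad U_n=\frac{T_i-\theta_i(f)}{\sigma\delta}.$$

By (2.6), $\|\psi\|_\infty=O(h^{-1/2})$, so $\delta\|\psi\|_\infty\to0$ by (2.5).

For fixed $\tau$ it follows that $f_{\delta\tau}/f\to1$ uniformly. Thus $f_{\delta\tau}$ is eventually in $\mathcal N$, and the variance of $\hat f^{(p)}(x_i)$ under it is $\sim\sigma^2/n$. Since $|\int\psi^3f|\le\|\psi\|_\infty$, (2.4) gives $\theta_i(f_{\delta\tau})-\theta_i(f)=\sigma\delta(\tau+o(1))$. Therefore

$$\limsup_nE_{f_{\delta\tau}}(U_n-\tau)^2\le c\qquad\text{for every real }\tau.\tag{2.7}$$

Along a further subsequence, $(n\delta^2)^{-1/2}\to s\in[0,1]$ and $d\delta\to b\in[\pi,\infty]$, where

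$$s^2+\pi^2/b^2=1.\tag{2.8}$$

*The limiting error is band-limited.* For a positive integer $A$, let $\tau$ have the density $\chi_A(\tau)=A(1-\cos(\tau/A))/(\pi\tau^2)$, whose characteristic function is $(1-A|\omega|)_+$. Given $\tau$, draw the sample from $f_{\delta\tau}$. Let $\rho_{n,A}$ be the resulting law of $U_n-\tau$.

By Lemma 2.1(i), $E_{f_{\delta\tau}}e^{\iota\omega U_n}$ is a linear combination of the functions $e^{\iota k\delta\tau}$ with $|k|\le d$. Hence the characteristic function of $\rho_{n,A}$ vanishes for $|\omega|\ge d\delta+1/A$. By (2.7) and Fatou's lemma,

$$\limsup_n\int\min(u^2,M)\,\rho_{n,A}(du)\le c\qquad\text{for every }M.$$

These laws are therefore tight. Along a diagonal subsequence, $\rho_{n,A}$ converges weakly for every $A$ to a law $\rho_A$ with second moment at most $c$. Let $\rho$ be a weak limit point of $\rho_A$ as $A\to\infty$. Its second moment is at most $c$, and its characteristic function vanishes for $|\omega|>b$.

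*The limiting error has a normal factor.* We claim that $\rho=N(0,s^2)*\nu$ for some law $\nu$. This is trivial if $s=0$. Let $s>0$ and $S_n=sn^{-1/2}\sum_j\psi(X_j)$. Since $\|\psi\|_\infty=o(n^{1/2})$, under $f$ the variable $S_n$ is asymptotically $N(0,s^2)$, and $n^{-1}\sum_j\psi^2(X_j)\to1$ in probability. Expanding the logarithm in (2.1) gives, under $f$,

$$\sum_j\log\frac{f_{\delta\tau}}f(X_j)=\frac{\tau S_n}{s^2}-\frac{\tau^2}{2s^2}+o_P(1).$$

Pass to a subsequence on which $(U_n,S_n)$ converges in law under $f$, to $(U,S)$ say. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), it also converges under $f_{\delta\tau}$. In that limit $S$ is $N(\tau,s^2)$, and the conditional law of $U$ given $S$ does not depend on $\tau$.

Thus $\rho_A$ is the law of $(S-\tau)+(U-S)$ when $\tau$ has density $\chi_A$. The pair $(S-\tau,S)$ has density $\phi_s(z)\chi_A(y-z)$, where $\phi_s$ is the $N(0,s^2)$ density. Its $L_1$ distance from $\phi_s(z)\chi_A(y)$ tends to zero as $A\to\infty$. Since $U$ is generated from $S$ alone, $\rho_A$ is within $o(1)$ in total variation of $N(0,s^2)*\nu_A$ for some law $\nu_A$. Tightness of the $\rho_A$ implies that of the $\nu_A$, and the claim follows.

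The normal characteristic function has no zeros, so that of $\nu$ vanishes for $|\omega|>b$. By (1.4) and (2.8), $c\ge s^2+\pi^2/b^2=1$. □

To attain the bound we shall imitate Poisson sampling with polynomials of degree about $n/m$. Fix an integer $J\ge1$ and $0<\eta\le1/3$, and put

$$\lambda=(1-\eta)n,\qquad\Delta=\Big\{z\in[0,1]^J:\sum_jz_j\le1\Big\}.$$

For a polynomial $q$ in $J$ variables and $w\in\Delta$, let $\Pi q(w)=Eq(Z/n)$, where the $Z_j$ are independent Poisson variables with means $\lambda w_j$. Write $(z)_k=z(z-1)\cdots(z-k+1)$, and use products of these for multi-indices.

Consider $n$ independent trials and $mJ$ disjoint cells, not necessarily exhaustive, with probabilities $w_{ij}$ and counts $N=(N_{ij})$. Put $w_i=(w_{i1},\dots,w_{iJ})$. Given polynomials $q_1,\dots,q_m$ whose total degrees sum to at most $n$, expand

$$G(z_1,\dots,z_m)=\prod_iq_i(z_i/n)=\sum_{|\alpha|\le n}c_\alpha(z)_\alpha$$

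and define

$$\Phi(N)=\sum_\alpha c_\alpha\lambda^{|\alpha|}\frac{(N)_\alpha}{(n)_{|\alpha|}}.\tag{2.9}$$

The multinomial and Poisson factorial moments are $(n)_{|\alpha|}w^\alpha$ and $\lambda^{|\alpha|}w^\alpha$. Hence

$$E\Phi(N)=\prod_i\Pi q_i(w_i).\tag{2.10}$$

The next lemma allows $\Phi$ to be used as a probability.

**Lemma 2.2.** *Let $c_0=(\eta^2/(32J))^2$, and let $d$ be an integer with $1\le d\le\min(n/m,c_0n)$. Suppose that each $q_i$ has total degree at most $d$, is positive on $\Delta$, and satisfies $\max_\Delta q_i\le e^{\eta^2d/8}\min_\Delta q_i$. Then $\Phi(N)>0$ for every possible $N$. In particular, by the case $m=1$, each $\Pi q_i$ is positive on $\Delta$.*

**Proof.** Normalize so that $\min_\Delta q_i=1$. Fix $N$ and put

$$Q(s)=\sum_\alpha c_\alpha(N)_\alpha s^{|\alpha|},\qquad \bar Q(s)=\sum_\alpha|c_\alpha|(N)_\alpha s^{|\alpha|}.$$

Let $\Lambda$ have the gamma density $y^ne^{-y}/n!$. Since $E\Lambda^{-k}=1/(n)_k$ for $0\le k\le n$,

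$$\Phi(N)=EQ(\lambda/\Lambda).\tag{2.11}$$

For $0\le s\le1$ we have $Q(s)=EG(Z')$, where the $Z'_{ij}$ are independent binomial $(N_{ij},s)$ variables. Each $Z_i'/n$ lies in $\Delta$, so

$$Q(s)\ge1\qquad(0\le s\le1).\tag{2.12}$$

We next bound $\bar Q(3)$. For $\alpha\in\mathbb N^J$ with $|\alpha|\le d$, the coefficient of $(z)_\alpha$ in $q_i(z/n)$ is the forward difference of order $\alpha$ at the origin, divided by $\alpha!$. This difference is an average of the partial derivative of order $\alpha$ over points of $[0,d]^J\subset[0,n/J]^J$. On the larger cube, $z/n\in\Delta$. Applying (d) there in each variable bounds the absolute value of the coefficient by

$$e^{\eta^2d/8}\prod_{j=1}^J\frac{(4Jd^2/n)^{\alpha_j}}{(2\alpha_j)!}.$$

Now use $\sum_kx^k/(2k)!\le e^{\sqrt x}$, $\sum_{i,j}N_{ij}^{1/2}\le(mJn)^{1/2}$ and $md\le n$. They give

$$\bar Q(3)\le\exp\Big\{\frac{\eta^2n}8+2d\Big(\frac{3J}n\Big)^{1/2}\sum_{i,j}N_{ij}^{1/2}\Big\}\le\exp\Big\{\frac{\eta^2n}8+4J(dn)^{1/2}\Big\}\le e^{\eta^2n/4}.$$

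For $1<s\le3$ we have $|Q(s)|\le\bar Q(3)$. For $s>3$ we have $|Q(s)|\le(s/3)^n\bar Q(3)$, because the degree is at most $n$. Chernoff's bound and the inequality $n!\ge(n/e)^n$ give

$$P(\Lambda<\lambda)\le e^{-\eta^2n/2},\qquad E\Big(\frac\lambda{3\Lambda}\Big)^n=\frac{(\lambda/3)^n}{n!}\le\Big(\frac e3\Big)^n\le e^{-\eta^2n/2}.$$

Combining these with (2.11) and (2.12),

$$\Phi(N)\ge1-e^{-\eta^2n/2}-2\bar Q(3)e^{-\eta^2n/2}\ge1-3e^{-\eta^2n/4}.$$

This is positive because $n\ge1/c_0\ge1024/\eta^4$. □

We now construct the polynomials to which Lemma 2.2 will be applied.

**Lemma 2.3.** *Let $\kappa_1,\dots,\kappa_J\in[-1,1]$. There are constants $d_0$ and $C$, depending only on $J$ and $\eta$, with the following property. For each integer $d\ge d_0$ there are a probability space $(\Omega,\mu)$, a bounded measurable function $W$ on it, and probability densities $q(\omega\mid z)$, $z\in\Delta$, such that:*

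(i) *$q(\omega\mid z)$ is a polynomial in $z$ of total degree at most $d$, with bounded measurable coefficients, and $d^{-C}\le q\le d^C$ for $z\in\Delta$;*

(ii) *under $q(\cdot\mid z)$, $W$ has mean $\ell(z)=\sum_j\kappa_jz_j$ and variance at most*

$$\bar v(z)=(1+\eta)\pi^2d^{-2}\sum_j\kappa_j^2z_j+Cd^{-4}.$$

**Proof.** We start in one dimension. For $D\ge2$, let $F_0$ be the even extremal density in (b), relative to the uniform law on the circle. Put $F=(1-D^{-3})F_0+D^{-3}$. An angle $\zeta$ with density $F$ has

$$Ee^{\iota\zeta}=a_D:=(1-D^{-3})\cos(\pi/(D+2)).$$

For $u=\cos t\in[-1,1]$, draw an angle $\omega$ from the density $\frac12\{F(\omega-t)+F(\omega+t)\}$ and set $V=a_D^{-1}\cos\omega$. This density lies between $D^{-3}$ and $2D+1$. It is an even trigonometric polynomial in $t$, hence a polynomial in $u$, of degree at most $D$. Since $V$ has the law of $a_D^{-1}\operatorname{Re}e^{\iota(t+\zeta)}$,

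$$EV=u,\qquad\operatorname{Var}V\le\gamma_D:=a_D^{-2}-1\sim\pi^2/D^2.$$

Call $V$ a *reading of $u$ of degree $D$*.

Now let $a$ be in the closed unit ball of $\mathbb R^J$, and put

$$D_1=\lfloor\eta d/(4J)\rfloor,\qquad D_2=2d-2JD_1,\qquad\Gamma=\operatorname{diag}(\kappa_j).$$

Take two readings $\xi_j,\xi_j'$ of degree $D_1$ of each coordinate $a_j$, all independent. Put $y=\Gamma(\xi+\xi')$ and $e=y/|y|$, with $e$ a fixed unit vector if $y=0$. Given the angles drawn so far, take a reading $V$ of $e^\top a$ of degree $D_2$, and set

$$W=|y|V-\xi^\top\Gamma\xi'.$$

Then $E(W\mid\xi,\xi')=a^\top\Gamma a-(\xi-a)^\top\Gamma(\xi'-a)$. It follows that $EW=\sum_j\kappa_ja_j^2$ and

$$\operatorname{Var}W\le\gamma_{D_2}\sum_j\kappa_j^2(4a_j^2+2\gamma_{D_1})+J\gamma_{D_1}^2.$$

We have $D_2\ge2d(1-\eta/4)$ and $(1-\eta/4)^{-2}<1+\eta$. So for large $d$ the last bound is at most $\bar v(a_1^2,\dots,a_J^2)$.

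Let $\Omega$ be the torus of the $2J+1$ angles, with the uniform law $\mu$. The joint density of the angles is a polynomial in $a$ of degree at most $2JD_1+D_2=2d$, and it lies between $d^{-C}$ and $d^C$. Average it over the $2^J$ changes of sign of the coordinates of $a$. The average is a polynomial $q(\omega\mid z)$ of degree at most $d$ in the variables $z_j=a_j^2$. The function $W$ on $\Omega$ does not involve $a$, and its mean and variance bound are the same for every choice of signs. This proves (ii). □

**Lemma 2.4.** *For $0<\eta\le1/3$ there are positive constants $d_0$, $c_0\le1$ and $C$, depending only on $\eta$, with the following property. Let $\varphi_1,\dots,\varphi_m$ be Borel functions with $|\varphi_i|\le1$ that vanish outside disjoint Borel sets $B_1,\dots,B_m$. Let $d$ be an integer with $d_0\le d\le\min(n/m,c_0n)$. Then there is an independent system with*

$$E(T_i\mid X_1,\dots,X_n)=n^{-1}\sum_j\varphi_i(X_j)$$

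*such that, for every density $g$,*

$$\operatorname{Var}_gT_i\le\frac{1+\eta}{1-\eta}\Big(\frac1n+\frac{\pi^2}{d^2}\Big)\int_{B_i}(\varphi_i^2+\eta)g+\frac C{d^4}.\tag{2.13}$$

**Proof.** Take a grid $-1=\kappa_1<\dots<\kappa_J=1$ of mesh at most $\eta$, with $J$ depending only on $\eta$. Independently for each observation $X\in B_i$, round $\varphi_i(X)$ at random to an adjacent grid value $\kappa_j$, preserving its mean, and put the observation in cell $(i,j)$. The cell probabilities satisfy

$$\sum_j\kappa_j^2w_{ij}\le\int_{B_i}(\varphi_i^2+\eta)g.\tag{2.14}$$

Take $q$ and $W$ from Lemma 2.3. For $\omega=(\omega_1,\dots,\omega_m)\in\Omega^m$, let $\Phi_\omega(N)$ be (2.9) with $q_i=q(\omega_i\mid\cdot)$. If $d_0$ is large, the ratio condition of Lemma 2.2 holds, so $\Phi_\omega(N)>0$.

The identities $\int q\,d\mu=1$ and $\int Wq\,d\mu=\ell$ hold on $\Delta$, and hence as identities between polynomials. Since (2.9) is linear in $G$,

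$$\int\Phi_\omega(N)\,d\mu^m=1,\qquad\int W(\omega_i)\Phi_\omega(N)\,d\mu^m=\frac{1-\eta}n\sum_j\kappa_jN_{ij}.$$

Given the data and the roundings, draw $\omega$ from the density $\Phi_\omega(N)$, and put $T_i=W(\omega_i)/(1-\eta)$. The conditional mean is then as stated. By (2.10), the unconditional density of $\omega$ is

$$\prod_i\{\Pi q(\omega_i\mid\cdot)\}(w_i).$$

Each factor is positive and integrates to one, so the $T_i$ are independent.

To find the variance, write $\int W^2q\,d\mu=\ell^2+v$. Here $v$ is a polynomial of degree at most $d$, and $0\le v\le\bar v$ on $\Delta$. By the formula for the variance of a linear combination of independent Poisson variables,

$$\operatorname{Var}W(\omega_i)=\{\Pi(\ell^2)-(\Pi\ell)^2+\Pi v\}(w_i)=\frac{1-\eta}n\sum_j\kappa_j^2w_{ij}+\Pi v(w_i).$$

On $\Delta$ the polynomial $\bar v-v+d^{-4}$ lies between $d^{-4}$ and a constant. For large $d_0$, the last assertion of Lemma 2.2 therefore gives

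$$\Pi v(w_i)\le\Pi\bar v(w_i)+d^{-4}=\bar v((1-\eta)w_i)+d^{-4}.$$

Dividing by $(1-\eta)^2$ and using (2.14) gives (2.13). □

**Theorem 2.3.** (The bound is attained.) *Under (2.5) there is, for all large $n$, an independent system, not depending on $f$ or $\epsilon$, such that*

$$E(T_i\mid X_1,\dots,X_n)=\hat f^{(p)}(x_i)\quad(i\le m),\qquad I_n(T)\sim1+\frac{\pi^2m^2}n.$$

**Proof.** Let $M=\sup|K|$. Apply Lemma 2.4 with

$$B_i=(x_i,x_i+h),\qquad\varphi_i(y)=M^{-1}K((y-x_i)/h),\qquad d=\lfloor\min(n/m,c_0n)\rfloor,$$

and multiply the resulting statistics by $Mh^{-p-1}$. For fixed $\eta$, (2.5) implies that eventually $d\ge d_0$, and that

$$\frac1n+\frac{\pi^2}{d^2}\sim\frac1n\Big(1+\frac{\pi^2m^2}n\Big),\qquad\frac C{d^2h}\to0.$$

These statements do not involve $f$ or $\epsilon$, and they remain true when $\eta=\eta_n$ tends to zero slowly enough. With this choice, (2.13) and (2.6) give $I_n(T)\le(1+o(1))(1+\pi^2m^2/n)$. The reverse inequality is Theorem 2.2. □

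**Corollary 2.1.** (Independence at no cost.) *Assume (2.5). Independent systems with $I_n(T)\to1$ exist if and only if $m=o(n^{1/2})$. In that case the system of Theorem 2.3 satisfies, uniformly in $i$,*

$$E_f\big(T_i-\hat f^{(p)}(x_i)\big)^2=o\big(\operatorname{Var}_f\hat f^{(p)}(x_i)\big).$$

*It has the same bias as (1.2) and an asymptotically equivalent mean squared error.*

**Proof.** Use Theorems 2.2 and 2.3. By the conditional mean identity, the left side of the display equals $\operatorname{Var}_fT_i-\operatorname{Var}_f\hat f^{(p)}(x_i)$. □

The bandwidth recommended in Singh (1981) has order $n^{-1/(2r+1)}$. For a bandwidth of that order, every $h$-separated subset of $[0,1]$ satisfies (2.5) and has $m=O(n^{1/3})$, so independence is free.

Finally we drop the separation of the points and take $f^{(p)}$ itself as the target. Let $\beta>p$, $L>0$ and $k=\lceil\beta\rceil-1$. Let $\mathcal F$ be the class of $k$ times differentiable densities $g\le L$ with $|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^{\beta-k}$ for all $x,y$. For $x_i=i/m$ put

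$$R_{n,m}=\inf_T\ \max_{i\le m}\ \sup_{g\in\mathcal F}E_g\big(T_i-g^{(p)}(x_i)\big)^2,$$

where the infimum is over all independent systems.

**Theorem 2.4.** (Minimax rate under independence.) *For $1\le m\le n$, with constants depending only on $p$, $\beta$ and $L$,*

$$R_{n,m}\asymp h_*^{2(\beta-p)},\qquad h_*=\max\Big\{n^{-1/(2\beta+1)},\ \Big(\frac mn\Big)^{1/(2\beta)},\ \Big(\frac mn\Big)^{2/(2\beta+1)}\Big\}.$$

*In particular, the usual rate $n^{-2(\beta-p)/(2\beta+1)}$ is attainable if and only if $m=O\big(\min(n^{1/(2\beta+1)},n^{1/2})\big)$.*

**Proof.** *Upper bound.* Take $h=h_*\le1$ and a kernel satisfying (1.1) with $r=k+1$. By Taylor's formula, the bias of (1.2) is $O(h^{\beta-p})$ uniformly on $\mathcal F$.

Divide the indices into residue classes modulo $a=\lceil mh\rceil\le m$. Each class consists of at most $2m/a$ points, which are $h$-separated. Give each class its own subsample of size $\lfloor n/a\rfloor\ge n/(2a)$. Within each class apply Lemma 2.4 to the kernel functions, as in the proof of Theorem 2.3, with $\eta=1/3$ and $d=\lfloor c_0n/(4m)\rfloor$. Use independent randomizations for different classes.

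If $d\ge d_0$, this gives an independent system with means $\theta_i(g)$. Since $a\le1+mh$, its variances are at most a constant times

$$h^{-2p-2}\Big\{\frac hn+\frac{mh^2}n+\frac{hm^2}{n^2}+\frac{m^4}{n^4}\Big\}.$$

Each term in braces is at most $h^{2\beta+2}$, as required. If $d<d_0$, then $m/n$ and $h_*$ are bounded below. In that case the independent system $T_i=K(X_i-x_i)$, whose risk is bounded, suffices.

*Lower bound.* Choose a density $g_0$ that belongs to the class with constant $L/2$ and is a positive constant on $[-1,2]$. A sufficiently wide dilation of a smooth compactly supported density that is flat and positive near zero will do. Choose a smooth $\varphi$ supported in $[-1,1]$, with $\int\varphi=0$ and $\varphi^{(p)}\ge1$ on $[-\frac12,\frac12]$. For $x\in[0,1]$ and $h\le1$ let

$$g_1(y)=g_0(y)+\gamma h^\beta\varphi((y-x)/h).$$

For a small constant $\gamma>0$ we have $g_1\in\mathcal F$ and $H^2(g_0,g_1)\le C\gamma^2h^{2\beta+1}\le1$. The $p$th derivatives of $g_0$ and $g_1$ differ by at least $\gamma h^{\beta-p}$ at each $x_i$ within $h/2$ of $x$.

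It suffices to find one such $i$ for which the two laws $P_0,P_1$ of $T_i$ have affinity at least $1/2$. For then $\int\min(dP_0,dP_1)\ge1/8$, and one of the two risks is at least $\gamma^2h^{2(\beta-p)}/32$.

First let $h$ be the larger of the first two terms defining $h_*$, and let $x=1$. The number $l$ of points within $h/2$ of $x$ is at least $\max(1,mh/2)$, so $nh^{2\beta+1}\le2l$. Affinity is multiplicative over independent coordinates and does not decrease on passing to a randomized statistic. The product of the $l$ affinities is therefore at least

$$\{1-H^2(g_0,g_1)/2\}^n\ge e^{-2C\gamma^2l}.$$

One of them is at least $e^{-2C\gamma^2}$, which exceeds $1/2$ for small $\gamma$.

Next let $h=(m/n)^{2/(2\beta+1)}$, and let $x=x_i$ for an index with $d_i\le n/m$. Define $t\in(0,\pi]$ and $\psi$ by

$$\cos\frac t2=\int(g_0g_1)^{1/2},\qquad\psi=\frac{(g_1/g_0)^{1/2}-\cos(t/2)}{\sin(t/2)},$$

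with $g_1/g_0=1$ where both vanish. Then $g_1$ is the member $f_t$ of the family (2.1) with $f=g_0$, and $H(g_0,g_1)=2\sin(t/4)\ge t/\pi$. By Lemma 2.1(ii),

$$H^2(P_0,P_1)\le4d_i^2H^2(g_0,g_1)\le4C\gamma^2.$$

Again the affinity exceeds $1/2$ for small $\gamma$. □

## 3. Concluding remarks.

The term $\pi^2m^2/n$ is the price of *exact* independence. If one uses a Poisson number of observations with mean $(1-\eta)n$, truncated at $n$, the estimates from disjoint windows are within $e^{-\eta^2n/2}$ in total variation of independent ones, for any $m$. Removing this exponentially small discrepancy costs a factor that tends to infinity when $m/n^{1/2}\to\infty$ in the range (2.5). The effect concerns narrow windows. In Theorem 2.4 it appears as the third term of $h_*$, which can exceed the second only when $\beta<1/2$.

Theorem 2.2 needs independence only under the densities in $\mathcal N$. If $g$ is bounded by a multiple of $f$, the segment from $f$ to $g$ starts inside $\mathcal N$. The product rule is a polynomial identity along this segment, so it holds at $g$. The proof of Lemma 2.1 then applies within the convex set of these $g$, which contains every family (2.1) through $f$.

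We have not determined the constants in Theorem 2.4, nor the best constant on the right of (2.2). Theorem 2.3 shows that $n^{1/2}$ there cannot be replaced by $cn^{1/2}$ with $c<1/\pi$. The randomization in Lemma 2.4 is explicit, but we make no claim about its computational cost.
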